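# Energy Gap and Optimal Rates for Stable Equilibria of Riesz Particle Flows on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle flows approximate a target measure by $N$ equally weighted points through descent on a non-convex maximum mean discrepancy (MMD). We study Riesz kernels with exponent $r\in(0,2)$ on closed connected manifolds of any dimension $d\ge2$, and targets with a continuous positive density. We prove an energy gap: the squared MMD of a local minimizer either exceeds a constant independent of $N$, or is of order $N^{-1-r/d}$, the order of the global minimum. For real analytic data, the noise-free flow started from independent samples of the target therefore attains this rate in its long-time limit, except with exponentially small probability. For the uniform target on spheres, and for all continuous positive targets on flat tori with $d+r\le4$, every local minimizer has the optimal rate. For smooth densities, the local minimizers below the gap also integrate Hölder functions of every order $t<d+r$ at the optimal rate. In $\mathbb R^d$ we obtain only interior spacing bounds.

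## 1. Introduction

The approximation of a probability measure $\nu$ by $N$ equally weighted points is a basic task in halftoning, numerical integration and generative modeling [2, 3, 10, 16]. A common approach minimizes the squared *maximum mean discrepancy* (MMD)
$$\mathcal D_K^2(\mu,\nu):=\frac12\iint K(x,y)\,\mathrm d(\mu-\nu)(x)\,\mathrm d(\mu-\nu)(y)$$
over empirical measures $\mu$, using a *Riesz kernel*
$$K(x,y)=-\|x-y\|^r,\qquad r\in(0,2).\tag{1}$$
For a regular $d$-dimensional target, independent samples give an error of order $N^{-1}$, while the best points give $N^{-1-r/d}$ [5, 9]. However, the objective is not convex. What one computes is the limit of a particle flow, which need not be a global minimizer.

Altekrüger, Hertrich and Steidl [2] used particle flows as a baseline for their neural schemes. They observed that the results depend on the initial points, and they proposed to study flows restricted to prescribed supports. This raises the question of how much accuracy can be lost by stopping at a local minimizer.

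In this paper, we show that on closed manifolds only a constant factor is lost, once the discrepancy is below a fixed threshold. The reason is the effect at the center of [2], namely that Riesz repulsion makes concentrated mass explode. We prove that it destabilizes holes and clusters on every small scale above the mean particle distance.

**Contributions.** Let $d\ge2$, and let the target have a continuous positive density on a closed connected manifold.

- We prove that, for suitable $C,\varepsilon>0$ independent of $N$, no local minimizer has squared MMD in $(CN^{-1-r/d},\varepsilon]$. The proof uses only the gradient and the Laplacian of the objective in each single particle.
- We remove the threshold for the uniform target on spheres and related manifolds, and for flat tori with $d+r\le4$.
- For real analytic data, we deduce that the flow started from independent samples of the target converges to a configuration of optimal order with high probability.
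- For smooth densities, we show that local minimizers below the threshold integrate smooth functions with error $O(N^{-1-r/d})$. This is the square of the bound that the MMD provides.

**Related Work.** Sharp rates for *global* minimizers are known on spheres, see [5] and the references there, and for Ahlfors regular targets [9]. Rosenzweig, Slepčev and Wang [20] proved that particle flows in $\mathbb R^d$ avoid collisions and approach the critical set, and they constructed saddle equilibria. Chen et al. [7] asked why locally optimal MMD points perform so well. For differentiable kernels, they showed that stationary points with vanishing MMD have integration error $o(\mathrm{MMD})$. The landscape for particles with variable weights is studied in [15]. Convergence results for flows of densities are given in [8, 14]. For kernels at least as singular as the Coulomb kernel, local properties of global minimizers were established in [11, 21]. We know of no published result that gives the optimal rate for local minimizers with the kernel (1).

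Several of our tools are borrowed. The Laplacian of the kernel was used to exclude concentration in [4]. Lemma C.1 adapts the sampling inequalities of [17], and the symmetrization in Appendix D is the commutator identity of the modulated energy method [18]. The torus case of Theorem 3.4 follows the classical domination principle [12], and the sphere case uses a positivity similar to that in [14]. Combining a blow-up with a Liouville theorem is a standard scheme in regularity theory, see, e.g., [19].

**Outline.** Sect. 2 introduces particle flows and stable configurations. The energy gap is stated in Sect. 3 and applied to flows in Sect. 4. Sect. 5 treats $\mathbb R^d$. All proofs are given in the appendix.

## 2. Particle Flows

Throughout, $d\ge2$, $r\in(0,2)$ and
$$m:=d+r>2,\qquad h:=N^{-1/d},\qquad\text{so that}\quad h^m=N^{-1-r/d}.$$
Away from the origin, the Fourier transform of $-\|\cdot\|^r$ on $\mathbb R^d$ is $c_m\|\xi\|^{-m}$ with $c_m>0$. We consider two settings.

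**(S)** $M\subset\mathbb R^n$ is a smooth, compact, connected, $d$-dimensional submanifold without boundary, and $K$ is given by (1).

**(T)** $M=\mathbb R^d/\mathbb Z^d$, with the periodic Riesz kernel $K(x,y)=c_m\sum_{k\ne0}\|2\pi k\|^{-m}e^{2\pi ik\cdot(x-y)}$.

We write $|x-y|$ for the Riemannian distance, $B(x,L)$ for balls, and $\nabla,\Delta$ for the gradient and the Laplace–Beltrami operator. In both settings, $K$ is strictly conditionally positive definite and constant on the diagonal. It has the form
$$K=-q^{r/2}+K_0,\tag{2}$$
where $q$ and $K_0$ are smooth and symmetric, $q>0$ off the diagonal, and $q(x,y)=|x-y|^2+O(|x-y|^3)$. For a kernel $H$ and a measure $\eta$, let $H\eta:=\int H(\cdot,y)\,\mathrm d\eta(y)$.

Let $\nu=\rho\,\mathrm{dvol}$ be a probability measure with bounded density. Since $|x-y|^{r-2}$ is locally integrable, $K\nu$ is of class $C^2$. For $\boldsymbol x\in M^N$, we set
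$$\mu:=\frac1N\sum_{j}\delta_{x_j},\qquad\mu^i:=\frac1N\sum_{j\ne i}\delta_{x_j},\qquad F_N(\boldsymbol x):=\mathcal D_K^2(\mu,\nu),\qquad\Phi_i:=K(\mu^i-\nu).$$
The **particle flow** is defined on configurations of distinct points by
$$\dot x_i=-N\nabla_{x_i}F_N(\boldsymbol x)=-\nabla\Phi_i(x_i).\tag{3}$$
A configuration of distinct points is **stable** if $\nabla\Phi_i(x_i)=0$ and $\Delta\Phi_i(x_i)\ge0$ for all $i$. It is **almost stable** if
$$|\nabla\Phi_i(x_i)|\le h^{m-1}\quad\text{and}\quad\Delta\Phi_i(x_i)\ge-h^{m-2}\qquad\text{for all }i.\tag{4}$$

Every local minimizer of $F_N$ on $M^N$ is stable. Only the distinctness of its points needs a comment. If $x_i=x_j$, then moving $x_i$ by $t$ in two opposite directions changes $F_N$ on average by $-ct^r+o(t^r)<0$.

## 3. Energy Gap for Stable Configurations

The following theorem is our main result. Part (i) is classical and serves as a benchmark.

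**Theorem 3.1.** *In setting (S) or (T), let $\rho$ be continuous and positive. Then there exist $\varepsilon,c,C>0$, depending only on $M$, $r$ and $\rho$, such that the following holds for all $N$.*

*(i) Every $\boldsymbol x\in M^N$ fulfills $F_N(\boldsymbol x)\ge cN^{-1-r/d}$.*

*(ii) Every almost stable $\boldsymbol x$ with $F_N(\boldsymbol x)\le\varepsilon$ fulfills*
$$F_N(\boldsymbol x)\le CN^{-1-r/d}.$$
*Moreover, its points have mutual distances at least $ch$, and every ball of radius $Ch$ contains one of them.*

**Remark 3.2.** The second-order condition cannot be dropped. For the uniform target on the torus, every regular grid with $n_1\times\dots\times n_d$ points is critical by symmetry. Its squared MMD tends to zero as $\min_jn_j\to\infty$, but it is at least $cn_1^{-m}$, and $n_1$ may grow arbitrarily slowly.

The MMD controls the integration error by $N^{-1/2-r/(2d)}$. By the next theorem, stable configurations do much better on smoother functions.

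**Theorem 3.3.** *In the situation of Theorem 3.1, let $\rho\in C^\infty(M)$. Let $\boldsymbol x$ be stable with $F_N(\boldsymbol x)\le\varepsilon$. Then, for $t>0$ with $t\ne d+r$ and all $f$ in the Hölder space $C^t(M)$,*
$$\Big|\frac1N\sum_{i=1}^Nf(x_i)-\int f\,\mathrm d\nu\Big|\le C_t\,N^{-\min(t,\,d+r)/d}\,\|f\|_{C^t}.$$
*For $t<d+r$, no choice of $N$ points has a better worst-case order.*

In two cases, the threshold $\varepsilon$ is not needed.

**Theorem 3.4.** *Assume one of the following.*

*(i) In setting (S), $\nu$ is uniform and $\Delta=\sum_aX_a^2$, where the $X_a$ are finitely many infinitesimal rotations of $\mathbb R^n$ tangent to $M$.*

*(ii) In setting (T), $d+r\le4$ and $\rho$ is continuous and positive.*

*Then, for large $N$, every almost stable configuration fulfills $F_N\le\varepsilon$. Consequently, for all $N$, every local minimizer $\boldsymbol x$ fulfills*
$$F_N(\boldsymbol x)\le CN^{-1-r/d}\le C'\min F_N.$$

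Part (i) covers spheres, their products and the rotation groups. By Stolarsky's invariance principle [23], it shows that every *local* maximizer of the sum of distances on $\mathbb S^d$ has the optimal $L_2$ cap discrepancy $O(N^{-1/2-1/(2d)})$. Part (ii) covers the periodic distance kernel in dimensions two and three.

## 4. Limits of Particle Flows

The flow decreases $F_N$ and generically avoids strict saddles. For analytic data, a generic flow that starts below the threshold must therefore cross the whole gap.

**Theorem 4.1.** *In setting (S) or (T), let $M$ be real analytic, and let $\rho$ be real analytic and positive.*

*(i) For all distinct initial points, the flow (3) exists globally and converges to some $\boldsymbol x^\infty$. For almost every initial configuration, $\boldsymbol x^\infty$ is stable.*

*(ii) If the initial points are independent samples of $\nu$, then with probability at least $1-Ce^{-cN}$,*
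$$F_N(\boldsymbol x^\infty)\le CN^{-1-r/d}$$
*and $\boldsymbol x^\infty$ fulfills the bound of Theorem 3.3.*

*(iii) In the cases of Theorem 3.4, both bounds hold for almost every initial configuration.*

Part (iii) includes starts from a tiny cluster around a single point, as used in [2]. The shape of the cluster may affect the trajectory, but not the order of the final error.

## 5. Interior Regularity in Euclidean Space

The definitions of Sect. 2 also make sense for $M=\mathbb R^d$ with the kernel (1). There the spacing bounds persist in the interior, whatever the particles do near the boundary of the support.

**Theorem 5.1.** *Let $\nu$ have a bounded, compactly supported density on $\mathbb R^d$ which is continuous and positive on an open set $U$. Let $E\subset U$ be compact. Then there exist $\varepsilon,c,C>0$ such that the following holds for every almost stable $\boldsymbol x\in(\mathbb R^d)^N$ with $F_N(\boldsymbol x)\le\varepsilon$. Every ball of radius $Ch$ centered in $E$ contains a particle, and every particle in $E$ has distance at least $ch$ from all others.*

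## 6. Conclusions

On closed manifolds, stable configurations of small Riesz discrepancy match the global minimizers up to a constant factor. For analytic data, this gives the optimal rate for the noise-free particle flow started from samples of the target.

Three questions remain open. Our constants come from a compactness argument and are not explicit. Theorem 4.1 gives no bound on the running time. Finally, we do not prove the optimal MMD rate in $\mathbb R^d$, which would require control of the particles near and outside the boundary of the support.

## References

[1] H. Abels. *Pseudodifferential and Singular Integral Operators.* De Gruyter, 2012.

[2] F. Altekrüger, J. Hertrich, G. Steidl. Neural Wasserstein gradient flows for discrepancies with Riesz kernels. ICML, 2023.

[3] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.

[4] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.

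[5] J. S. Brauchart, E. B. Saff, I. H. Sloan, R. S. Womersley. QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.* 83, 2014.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[7] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, C. J. Oates. Stationary MMD points. arXiv:2505.20754.

[8] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[9] F. Colasanto, M. Focardi, M. Fornasier, F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

[10] M. Gräf, D. Potts, G. Steidl. Quadrature errors, discrepancies, and their relations to halftoning on the torus and the sphere. *SIAM J. Sci. Comput.* 34, 2012.

[11] D. P. Hardin, A. Reznikov, E. B. Saff, A. Volberg. Local properties of Riesz minimal energy configurations and equilibrium measures. arXiv:1707.03926.

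[12] N. S. Landkof. *Foundations of Modern Potential Theory.* Springer, 1972.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[14] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

[15] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[16] S. Mak, V. R. Joseph. Support points. *Ann. Statist.* 46, 2018.

[17] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

[18] Q. H. Nguyen, M. Rosenzweig, S. Serfaty. Mean-field limits of Riesz-type singular flows. *Ars Inven. Anal.*, 2022.

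[19] P. Poláčik, P. Quittner, P. Souplet. Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. *Duke Math. J.* 139, 2007.

[20] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

[21] S. Rota Nodari, S. Serfaty. Renormalized energy equidistribution and local charge balance in 2D Coulomb systems. *Int. Math. Res. Not.*, 2015.

[22] M. A. Shubin. *Pseudodifferential Operators and Spectral Theory.* Springer, 2001.

[23] K. B. Stolarsky. Sums of distances between points on a sphere. II. *Proc. Amer. Math. Soc.* 41, 1973.

[24] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

## A. Kernel Estimates

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $N$, of the configuration and of the scales involved. We fix an integer $p>m$ and set
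$$\sigma:=\mu-\nu,\qquad\sigma(f):=\int f\,\mathrm d\sigma,\qquad\varphi:=K\sigma,\qquad\|f\|_{J,L}:=\max_{j\le J}L^j\|\nabla^jf\|_\infty .$$

Let $\zeta\colon[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. We split $K$ into a near and a far part,
$$K_R^{\rm n}:=-q^{r/2}\zeta(q/R^2),\qquad K^{\rm f}_R:=K-K_R^{\rm n},\qquad\psi_R:=K_R^{\rm f}\sigma .$$
The corresponding parts of $k:=-|\cdot|^r$ on $\mathbb R^d$ for $R=1$ are denoted by $k^{\rm n}$ and $k^{\rm f}$.

The kernel $K_R^{\rm f}$ is smooth. For small $R$, the kernel $K_R^{\rm n}$ vanishes for $|x-y|\ge3R$. By (2), we have $\Delta_xq^{r/2}=r(m-2)|x-y|^{r-2}(1+O(|x-y|))$. With $D$ denoting derivatives in normal coordinates, it follows that
$$|D_x^jK_R^{\rm f}|\lesssim(R+|x-y|)^{r-j}\quad(j\ge2),\qquad|D_x^jK^{\rm n}_R|\lesssim|x-y|^{r-j}\quad(j\le2),\tag{5}$$
$$-\Delta_xK_R^{\rm n}\ge c|x-y|^{r-2}-CR^{r-2}\qquad\text{for }|x-y|<3R.\tag{6}$$
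On the diagonal, $\nabla_xK^{\rm f}_R=0$, since $K_0$ is symmetric and constant there, and $\Delta_xK_R^{\rm f}$ is bounded. As $1/N\le h^{m-2}$, condition (4) implies
$$\big|\nabla\big(\psi_R+K_R^{\rm n}(\mu^i-\nu)\big)(x_i)\big|\le h^{m-1},\qquad\Delta\big(\psi_R+K_R^{\rm n}(\mu^i-\nu)\big)(x_i)\ge-Ch^{m-2}.\tag{7}$$

In a chart, Taylor's formula gives $q(x,y)=\Gamma(x,y)[x-y,x-y]$ with a smooth symmetric bilinear form $\Gamma$ which equals the metric on the diagonal. For a vector field $X$ and a kernel $H$, let $H_X:=X(x)\cdot\nabla_xH+X(y)\cdot\nabla_yH$. Then
$$q_X=2\Gamma[x-y,X(x)-X(y)]+\Gamma_X[x-y,x-y].\tag{8}$$

**Lemma A.1.** *Let $\eta\ge0$ be a measure on $\mathbb R^d$ or $M$ such that $\int_{B(x,2)}|x-y|^{r-2}\,\mathrm d\eta(y)$ is bounded on $\operatorname{supp}\eta$. Then $\int_{B(x,1)}|x-y|^{r-2}\,\mathrm d\eta(y)$ is bounded on the whole space. Let $G$ be continuous off the diagonal, vanish for large $|x-y|$ and fulfill $|G|\lesssim|x-y|^{r-2}$. Then $G\eta$ is bounded, and every point is a Lebesgue point of $G\eta$.*

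*Proof.* If $x^*$ is a point of $\operatorname{supp}\eta$ nearest to $x$, then $|x^*-y|\le2|x-y|$ on $\operatorname{supp}\eta$. This gives the bounds. The mean of $|\cdot-y|^{r-2}$ over a small ball centered at $x$ is $\lesssim|x-y|^{r-2}$, so the last claim follows by dominated convergence. ∎

We use the following standard facts on pseudodifferential operators of type $(1,0)$, see [1, 22].

- An operator of order $a$ maps $H^t$ to $H^{t-a}$, with norm bounded by finitely many seminorms of its amplitude.
- On $M$, it maps the Besov space $B^a_{\ell,1}$ to $L^\ell$ for $\ell\in\{1,\infty\}$.
- On $M$, an injective self-adjoint elliptic operator of order $-a$ has an inverse which is pseudodifferential of order $a$.

By interpolation, an operator $T$ on $M$ of order $0<a<J$ thus fulfills
$$\|Tf\|_\infty\lesssim L^{-a}\|f\|_{J,L},\qquad\|Tf\|_{L^1}\lesssim L^{-a}\operatorname{vol}(\operatorname{supp}f)\,\|f\|_{J,L}\qquad(0<L\lesssim1).\tag{9}$$

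**Lemma A.2.** *In setting (S) or (T), there exist pseudodifferential operators $P$ of order $m$ and $Q$ of order $m-1$ with $P=\operatorname{div}Q$ such that, for smooth $f$,*
$$\sigma(f)=\int\varphi\,Pf\,\mathrm{dvol},\qquad|\sigma(f)|\lesssim F_N^{1/2}\|f\|_{H^{m/2}}.\tag{10}$$

*Proof.* Away from zero, the Fourier transform of $z\mapsto-\Gamma[z,z]^{r/2}$ is $c_m(\det\Gamma)^{-1/2}\,\Gamma^{-1}[\xi,\xi]^{-m/2}$. Hence the integral operator $K$ is elliptic of order $-m$.

Let $\Pi$ be the projection onto functions with mean zero. By strict conditional positive definiteness, $\tilde K:=\Pi K\Pi+\mathrm{Id}-\Pi$ is injective. Set $P:=\Pi\tilde K^{-1}\Pi$ and $Q:=\nabla\Delta^{-1}P$. Then $KPf-f$ is constant, which gives the identity. The Cauchy–Schwarz inequality for the form defined by $K$ yields $\sigma(f)^2\le2F_N\langle Pf,f\rangle$. ∎

## B. A Liouville Theorem

The next theorem excludes stable patterns on scales far above the particle distance.

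**Theorem B.1.** *Let $\rho_0\ge0$, and let $\mu\ge0$ be a measure on $\mathbb R^d$ with*
$$\inf_x\mu(B(x,2))>0,\qquad\sup_x\int_{B(x,1)}|x-y|^{r-2}\,\mathrm d\mu(y)<\infty .$$
*Set $\sigma:=\mu-\rho_0\,\mathrm dx$. Let $\psi$ be smooth, with bounded derivatives of all positive orders and $D^p\psi=D^pk^{\rm f}*\sigma$. Define pointwise*
$$v:=\nabla k^{\rm n}*\sigma+\nabla\psi,\qquad u:=\Delta k^{\rm n}*\sigma+\Delta\psi .$$
*If $v=0$ and $u\ge0$ on $\operatorname{supp}\mu$, then $\mu$ is a multiple of the Lebesgue measure.*

*Proof.* Let $s:=m/2$ and $A:=(-\Delta)^s$. Note that $s>1$ and $s>d/2$. The field $v$ is bounded and continuous, and $\operatorname{div}v=u$ as distributions.

1\. First, we prove a Poincaré inequality. The kernel of $(1-\Delta)^{1-s}$ is positive, is $O(|x|^{r-2})$ near zero and decays exponentially. Its convolution with $\mu$ is therefore bounded. Schur's test and duality give
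$$\int|f|^2\,\mathrm d\mu\lesssim\|f\|_{H^{s-1}}^2,\qquad f\in H^s.\tag{11}$$
If $f\in H^s$ vanishes on $\operatorname{supp}\mu$, then the lower bound on $\mu$ and (11) yield
$$\|f\|_{L^2}^2\lesssim\int_{|z|<2}\int|f(x+z)-f(x)|^2\,\mathrm d\mu(x)\,\mathrm dz\lesssim\|\nabla f\|^2_{H^{s-1}}.$$
For every $\gamma>0$, we have $|\xi|^2(1+|\xi|^2)^{s-1}\le\gamma+C_\gamma|\xi|^{2s}$. Absorbing the first term, we obtain for such $f$ that
$$\|f\|^2_{H^s}\lesssim\langle Af,f\rangle.\tag{12}$$
By (11), $\sigma$ is uniformly locally in $H^{1-s}$. The Fourier transform of $\nabla k^{\rm n}$ is $O((1+|\xi|)^{1-m})$. Thus $v$ is uniformly locally in $H^s$.

2\. Next, we show that $Av=c_m\nabla\mu$. The left-hand side is a tempered distribution, since $A$ maps Schwartz functions continuously to $L^1$.

Let $\hat g\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Then $g$ is a sum of derivatives of order $p-1$ of functions of the same type. We move these derivatives onto $v$ and use the assumption on $D^p\psi$. Since $|D^pk^{\rm f}(x)|\lesssim(1+|x|)^{r-p}$ is integrable, Fubini's theorem gives $g*v=(g*\nabla k)*\sigma$.

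Hence $w:=Av-c_m\nabla\sigma$ has spectrum in $\{0\}$, so it is a polynomial. For a mollifier $\theta_L$ of width $L$, we have $\|\theta_L*w\|_\infty=O(1/L)$ as $L\to\infty$. Therefore $w=0$.

3\. Let $0\le\eta\in C_c^\infty$. Mollifications of $v$ converge to $v$ in $H^s_{\rm loc}$. By Lemma A.1, their divergences converge to $u$ boundedly and at every point. Thus
$$\langle Av,\eta v\rangle=-c_m\int(\nabla\eta\cdot v+\eta u)\,\mathrm d\mu\le0.\tag{13}$$
For small $\alpha>0$, let $\chi(x):=(1+|\alpha x|^2)^{-(d+1)/4}$ and $f:=\chi v$. Since $\chi^2$ is integrable and dominates its derivatives, we have $f\in H^s$, and (13) extends to $\eta=\chi^2$.

4\. Finally, we commute $A$ with $\chi$. Cutting off its convolution kernel smoothly, we write $A=A_0+A_1$. Here $A_0$ is pseudodifferential of order $m$ with a compactly supported kernel. The operator $A_1$ has an even kernel with $|a(z)|\lesssim(1+|z|)^{-d-m}$.

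For bounded $|x-y|$, the function $\chi(x)/\chi(y)-1$ and all its derivatives are $O(\alpha)$. So $\chi A_0\chi^{-1}-A_0$ has norm $O(\alpha)$ from $H^s$ to $H^{-s}$.

For $A_1$, symmetry gives
$$\langle A_1v,\chi^2v\rangle-\langle A_1f,f\rangle=\frac12\iint a(x-y)(\chi(x)-\chi(y))^2\,v(x)\cdot v(y)\,\mathrm dx\,\mathrm dy .$$
This is $O(\alpha^2)\|f\|_{L^2}^2$ provided that
$$\int|a(x-y)|(\chi(x)-\chi(y))^2\,\mathrm dy\lesssim\alpha^2\chi(x)^2 .$$
To see the latter, let $Y:=1/\alpha+|x|$. For $|x-y|\le Y/2$, we use $|\chi(x)-\chi(y)|\lesssim\alpha\chi(x)|x-y|$ and $m>2$. The remaining region contributes at most a multiple of
$$\chi(x)^2Y^{-m}+Y^{-d-m}\alpha^{-d}\lesssim\alpha^m\chi(x)^2.$$

Together with (13), this shows $\langle Af,f\rangle\le C\alpha\|f\|_{H^s}^2$. By (12), $f=0$ for small $\alpha$. Hence $v=0$, and $\nabla\mu=0$ by Step 2. ∎

## C. Proof of Theorem 3.1

We start with an a priori bound, which holds both on $M$ and on $\mathbb R^d$.

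**Lemma C.1.** *There exists $\Lambda=\Lambda(d,p)$ with the following property. Let $b>0$, let $\boldsymbol x$ be almost stable, and let $R\ge h$ be sufficiently small. Assume that*

*(a) $\mu(B(z,L))\le bL^d$ for all $L\ge R$;*

*(b) $B(x,R)$ contains a particle for every $x\in B(z,\Lambda R)$.*

*Then, with constants depending on $b$ and $j$, we have on $B(z,R)$ and for all $x_i\in B(z,R)$ that*
$$|\nabla^j\psi_R|\lesssim R^{m-j}\quad(j\ge1),\qquad\int_{B(x_i,3R)}|x_i-y|^{r-2}\,\mathrm d\mu^i(y)\lesssim R^{m-2}.\tag{14}$$

*Proof.* We use normal coordinates at $z$, and divide lengths by $R$, measures by $R^d$ and potentials by $R^m$. Let $\psi$ be the rescaled $\psi_R$, and let $B_\Lambda$ be the coordinate ball of radius $\Lambda$.

By (a) and (5), the derivatives of $\psi$ of each order $j\ge p$ are bounded on $B_\Lambda$, because $r-j<-d$. Hence $D\psi=T+e$, where $T$ is a polynomial of degree at most $p-2$, and $e$ and its derivatives are bounded on $B_\Lambda$.

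Let $\|T\|:=\sup_{B_\Lambda}|T|$. By scaling and equivalence of norms, $|DT|\le C(d,p)\|T\|/\Lambda$ on $B_\Lambda$. By (b), each point of $B_\Lambda$ lies within distance $4$ of a particle in $B_\Lambda$. We can therefore fix $\Lambda$ so large that
$$\|T\|\le2\max_{x_i\in B_\Lambda}|T(x_i)|.$$

For $x_i\in B_\Lambda$, let $S_i$ be the rescaled integral in (14). The second inequality in (7), together with (5), (6) and (a), gives
$$S_i\le C(1+\|T\|).$$
For every $\gamma>0$, we have $t^{r-1}\le\gamma t^{r-2}+C_\gamma$ on $(0,3]$. So the first inequality in (7) gives
$$|T(x_i)|\le C_\gamma+C\gamma S_i .$$
For small $\gamma$, the last three estimates imply $\|T\|\le C$ and then $S_i\le C$. ∎

**Lemma C.2.** *In setting (S) or (T), let the assumptions of Lemma C.1 hold for all $z\in M$. Then $F_N\lesssim R^m$ and*
$$|\sigma(f)|\lesssim(R/L)^{m-1}\operatorname{vol}(\operatorname{supp}f)\,\|f\|_{p,L}\qquad\text{for }R\le L\lesssim1.\tag{15}$$

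*Proof.* By (a), we have $|K_R^{\rm n}\sigma|\lesssim R^m$. By (10),
$$\sigma(f)=\int K_R^{\rm n}\sigma\;Pf\,\mathrm{dvol}-\int\nabla\psi_R\cdot Qf\,\mathrm{dvol},$$
so that (15) follows from (9) and (14).

Let $\bar\psi_R$ be the mean of $\psi_R$. Interpolating (14) between $H^1$ and $H^p$ gives $\|\psi_R-\bar\psi_R\|_{H^{m/2}}\lesssim R^{m/2}$. Thus, by (10),
$$2F_N=\sigma(K_R^{\rm n}\sigma)+\sigma(\psi_R)\lesssim R^m+R^{m/2}F_N^{1/2},$$
which yields $F_N\lesssim R^m$. ∎

**Proof of Theorem 3.1.** (i) Among $2N$ disjoint balls of radius $ch$, at least $N$ contain no particle. Let $f$ be a sum of standard bumps of height one on these balls. Then $|\sigma(f)|\gtrsim1$ and $\|f\|_{H^{m/2}}\lesssim h^{-m/2}$, and (10) gives the claim.

(ii) Fix a small $L_0>0$. We call a ball $B$ of radius at most $L_0$ *bad* if $\mu(B)\notin[\frac12\nu(B),2\nu(B)]$. Let $R_*$ be the supremum of $h$ and of the radii of all bad balls. Then (a) and (b) hold for all $z$ and all $R>R_*$, with a fixed $b$.

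We claim that there are $\varepsilon,C_0>0$ such that $2R_*\le C_0h$ for all almost stable configurations with $F_N\le\varepsilon$. This implies the theorem. Indeed, $h$ is small for small $\varepsilon$ by (i), so that we can take $R=C_0h$. Then Lemma C.2 gives the rate, (b) gives the covering, and the second bound in (14) gives the separation.

Suppose that the claim fails. Then there is a sequence of almost stable configurations with $F_N\to0$ and $R_*/h\to\infty$. By (10), $\mu\to\nu$ weakly, and hence $R_*\to0$. Set $R:=2R_*$ and choose a bad ball with center $z$ and radius in $[R/4,R/2]$. We rescale around $z$ as in Lemma C.1, which applies at every center. Along a subsequence, the following holds.

- The metric converges locally smoothly to the Euclidean one, and $q$ converges in the same sense to $|x-y|^2$.
- By continuity of $\rho$, the target converges to $\rho_0\,\mathrm dx$ with $\rho_0>0$.
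- The empirical measures converge vaguely to some $\mu_\infty$ with $\inf_x\mu_\infty(B(x,2))>0$. A single particle has mass $(h/R)^d\to0$, so the measures $\mu^i$ have the same limit.
- By (14), the far potentials converge locally smoothly, up to constants, to some $\psi$ with bounded derivatives of all positive orders.

Let $\sigma_\infty:=\mu_\infty-\rho_0\,\mathrm dx$. By (5) and (a), the mass at rescaled distance larger than $\lambda$ contributes $O(\lambda^{m-p})$ to the $p$-th derivatives of the far potential. Therefore $D^p\psi=D^pk^{\rm f}*\sigma_\infty$.

Let $x\in\operatorname{supp}\mu_\infty$, and choose particles $x_i\to x$. By lower semicontinuity, (14) bounds $\int_{B(x,2)}|x-y|^{r-2}\,\mathrm d\mu_\infty(y)$ uniformly in $x$, so that Lemma A.1 applies.

We now pass to the limit in (7), whose rescaled right-hand sides tend to zero. Outside $B(x_i,\gamma)$, the near kernels and their derivatives converge uniformly. By (14), this ball contributes $O(\gamma)$ to the gradient. Its contribution to the Laplacian is at most $C\gamma^{m-2}$ for small $\gamma$, since the particles in it contribute with a negative sign by (6). Letting $\gamma\to0$, we obtain $v(x)=0$ and $u(x)\ge0$ in the notation of Theorem B.1.

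That theorem yields $\sigma_\infty=\kappa\,\mathrm dx$ for some $\kappa\in\mathbb R$. We apply (15) to a bump of radius $L=\lambda R$ centered at $z$ and pass to the limit. This gives $|\kappa|\lesssim\lambda^{1-m}$ for all $\lambda\ge1$, so $\kappa=0$. Thus $\mu(B)/\nu(B)\to1$ for the chosen bad balls, a contradiction. ∎

## D. Proof of Theorem 3.3

Let $R=C_0h$ as above, so that (14) and (15) hold. The main step is to improve the exponent in (15), namely to show
$$|\sigma(f)|\lesssim(h/L)^m\qquad\text{if }\|f\|_{3p,L}\le1,\quad R\le L\le1.\tag{16}$$
We may assume that $L/R$ is a power of two.

Let $X:=Qf/\rho$. By (9), $\|X\|_{2p+1,L}\lesssim L^{1-m}$. By (8), the kernel $K_X$ extends continuously by zero to the diagonal. Using $\nabla\Phi_i(x_i)=0$ and (10), we obtain
$$\frac12\iint K_X\,\mathrm d\sigma\,\mathrm d\sigma=\frac1N\sum_iX(x_i)\cdot\nabla\Phi_i(x_i)-\int X\cdot\nabla\varphi\,\mathrm d\nu=\sigma(f).$$
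For $\ell\in\{R,2R,4R,\dots\}$, let $K^\ell:=K^{\rm n}_{2\ell}-K_\ell^{\rm n}$. This kernel equals $\ell^r\omega(q/\ell^2)$ for a fixed $\omega\in C_c^\infty((0,\infty))$. We estimate the three parts of
$$K=K_R^{\rm n}+\sum_{R\le\ell<L}K^\ell+K_L^{\rm f}.$$

1\. By (8), $|(K_R^{\rm n})_X|\lesssim L^{-m}h^r$. By (a), the near part contributes $O((h/L)^m)$.

2\. By (8), the derivatives of $(K^\ell)_X$ of order $j\le2p$ are $O(L^{-m}\ell^{r-j})$ and are supported where $|x-y|\lesssim\ell$. Applying (15) first in $y$ and then in $x$ bounds the contribution by
$$CL^{-m}\ell^{r+d}(h/\ell)^{2m-2}=C(h/L)^m(h/\ell)^{m-2}.$$
Since $m>2$, the sum over $\ell$ is $O((h/L)^m)$.

3\. The far part contributes $\sigma(X\cdot\nabla\psi_L)$. By (15), we have $|\nabla^jK^\ell\sigma|\lesssim h^{m-1}\ell^{1-j}$ and $|\nabla^jK_0\sigma|\lesssim h^{m-1}$. We use
$$\psi_L=\psi_R-\sum_{\ell<L}K^\ell\sigma\quad\text{for }j=1,\qquad\psi_L=K_0\sigma+\sum_{\ell\ge L}K^\ell\sigma\quad\text{for }j\ge2,$$
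and get $\|\nabla\psi_L\|_{p,L}\lesssim h^{m-1}(1+\log(L/R))$. By (15), the contribution is at most
$$C(h/L)^{2m-2}(1+\log(L/R))\lesssim(h/L)^m.$$
This proves (16).

For $f\in C^t$, a Littlewood–Paley decomposition in charts gives $f=\sum_{j\ge0}f_j$ with $\|f_j\|_{3p,2^{-j}}\lesssim2^{-jt}\|f\|_{C^t}$. Hence, for $t\neq m$,
$$|\sigma(f)|\lesssim\|f\|_{C^t}\sum_{j\ge0}2^{-jt}\min\{1,(2^jh)^m\}\lesssim h^{\min(t,m)}\|f\|_{C^t}.$$
The function from the proof of Theorem 3.1(i) has $C^t$ norm $O(h^{-t})$, which shows optimality. ∎

## E. Proof of Theorem 3.4

It suffices to show that every weak limit $\mu_\infty$ of almost stable configurations with $N\to\infty$ equals $\nu$. Then $F_N\le\varepsilon$ for large $N$, and the finitely many remaining $N$ only affect the constant.

Let $G:=-\Delta_xK$, with value $+\infty$ on the diagonal. This kernel is lower semicontinuous and fulfills $G\ge c|x-y|^{r-2}-C$. Passing to the limit in (4) yields
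$$G\mu_\infty\le G\nu\qquad\text{on }\operatorname{supp}\mu_\infty.\tag{17}$$
In particular, Lemma A.1 applies to $\mu_\infty$.

(i) The rotations preserve $K$ and $\nu$, so that $G\nu=0$. Hence $\iint G\,\mathrm d\mu_\infty\,\mathrm d\mu_\infty\le0$ by (17).

With $g_t(x,y):=e^{-t\|x-y\|^2}$, we have $K=c\int_0^\infty(g_t-1)t^{-1-r/2}\,\mathrm dt$ for some $c>0$. Moreover, $\int_0^\infty|\Delta_xg_t|\,t^{-1-r/2}\,\mathrm dt\lesssim|x-y|^{r-2}$, which justifies Fubini's theorem below. By rotation invariance, $-\Delta_xg_t=\sum_aX_a^xX_a^yg_t$. Let $\hat g_t>0$ be the Fourier transform of the Gaussian on $\mathbb R^n$. We obtain
$$\int_0^\infty\int_{\mathbb R^n}\sum_a\Big|\int X_ae^{i\xi\cdot x}\,\mathrm d\mu_\infty(x)\Big|^2\hat g_t(\xi)\,\mathrm d\xi\;t^{-1-r/2}\,\mathrm dt\le0.$$
Thus $\int X_af\,\mathrm d\mu_\infty=0$ for all exponentials $f$, and then for all smooth $f$. Consequently $\Delta\mu_\infty=0$, and $\mu_\infty=\nu$ since $M$ is connected.

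(ii) The bounded function $u:=G(\nu-\mu_\infty)$ has mean zero and is nonnegative on $\operatorname{supp}\mu_\infty$. It solves $(-\Delta)^\beta u=c_m(\nu-\mu_\infty)$ with $\beta:=m/2-1\in(0,1]$.

For such $\beta$ and smooth $w$, we have $\langle(-\Delta)^\beta w,w^-\rangle\le0$, where $w^-:=\max(-w,0)$. We take $w=\theta_\gamma*u$ with an even mollifier $\theta_\gamma\ge0$. Since $w^-\le\theta_\gamma*u^-$, this gives
$$\int(\theta_\gamma*u)^-\,\mathrm d(\theta_\gamma*\nu)\le\int\theta_\gamma*\theta_\gamma*u^-\,\mathrm d\mu_\infty .$$
By Lemma A.1, the limit $\gamma\to0$ yields $\int u^-\,\mathrm d\nu\le\int u^-\,\mathrm d\mu_\infty=0$. So $u\ge0$ almost everywhere. As its mean is zero, $u=0$ and $\mu_\infty=\nu$. ∎

## F. Proof of Theorem 4.1

1\. First, we show that the particles stay uniformly apart; compare [20] for $\mathbb R^d$. In this step, constants may depend on $N$.

For an index set $I$ with $|I|\ge2$, let $S_I:=\sum_{i,j\in I}q(x_i,x_j)$. Suppose that, at some time, the cluster $I$ has a small diameter $a$ and distance at least $b$ from all other particles. Then
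$$\dot S_I=-\sum_{i\in I}X(x_i)\cdot\nabla\Phi_i(x_i),\qquad X:=2\sum_{j\in I}\nabla q(\cdot,x_j).$$
In normal coordinates at one particle of $I$, we have $X=O(a)$ and $DX=4|I|\,\mathrm{Id}+O(a)$ near the cluster, as well as $\sum_{i\in I}X(x_i)=O(a^2)$.

The target, the other particles and $K_0$ generate a Lipschitz field near the cluster. They therefore contribute $O_b(a^2)$ to $\dot S_I$. By (8), $q_X=(8|I|+O(a))q$ within the cluster. So each pair in $I$ contributes positively, and a most distant pair contributes at least $ca^r$. Hence $\dot S_I>0$ if $a$ is small in terms of $b$.

For $|I|=N$, there are no other particles, and we get $\inf_tS_I>0$. Assume this bound for all sets of size $j+1$. Then a set $I$ of size $j$ with small $S_I$ has a fixed distance from the other particles, so that $\inf_tS_I>0$ again. By induction we reach $j=2$. Thus the flow is global and stays in a compact set of configurations with distinct points.

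2\. Next, $F_N$ is real analytic on configurations of distinct points. The kernel is analytic off the diagonal, so it remains to consider $K\nu$. In (T), its Fourier coefficients decay exponentially.

In (S), let $\Theta_a$ be the time-one flow of the tangential part of the constant field $a\in\mathbb R^n$, and let $J_a$ be its Jacobian. Then
$$K\nu(\Theta_ax)=-\int\|\Theta_ax-\Theta_ay\|^r\rho(\Theta_ay)J_a(y)\,\mathrm{dvol}(y).$$
For small complex $a$, the holomorphic extension of $\|\Theta_ax-\Theta_ay\|^2$ equals $\|x-y\|^2(1+O(|a|))$, uniformly in $y$. So the integral is holomorphic in $a$. Since $a\mapsto\Theta_ax$ restricts to an analytic chart on $T_xM$, the function $K\nu$ is analytic.

3\. A relatively compact gradient trajectory of an analytic function converges to a critical point [24]. This gives $\boldsymbol x^\infty$.

By [13], if $g$ is a smooth self-map of a manifold with everywhere invertible derivative, then only a null set of points converges under iteration to fixed points at which $Dg$ has an eigenvalue of modulus greater than one. We apply this to the time-one map of (3). For almost every initial configuration, the Hessian of $F_N$ at $\boldsymbol x^\infty$ is then positive semidefinite. This proves (i).

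4\. For independent samples of $\nu$, we have $\mathbb EF_N=O(1/N)$, and changing one sample changes $F_N$ by $O(1/N)$. The bounded differences inequality [6] gives $\mathbb P(F_N>\varepsilon)\le Ce^{-cN}$. The law of the samples is absolutely continuous, and $F_N$ decreases along the flow. So (ii) follows from (i) and Theorems 3.1 and 3.3. Part (iii) follows in the same way from Theorem 3.4. ∎

## G. Proof of Theorem 5.1

We adapt Appendix C. The choice of the center and the identification of $\kappa$ require new arguments.

1\. On $\mathbb R^d$, we have $F_N=c\int|\xi|^{-m}|\hat\sigma|^2\,\mathrm d\xi$. In particular, $F_N\to0$ implies $\mu\to\nu$ weakly and $h\to0$. Splitting the frequencies at $|\xi|=1$ and using $2<m<d+2$, we obtain
$$\|\nabla\varphi\|_{L^2+L^\infty}\lesssim F_N^{1/2}.\tag{18}$$
Moreover, $\sigma(f)=-\int\nabla\varphi\cdot Qf\,\mathrm dx$ with $Q:=-c_m^{-1}\nabla(-\Delta)^{m/2-1}$. For a fixed bump $\theta$ and $f=\theta((\cdot-z)/L)$, scaling gives
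$$L^{-d}|\sigma(f)|\lesssim\int|\nabla\varphi(x)|\,(L+|x-z|)^{1-m-d}\,\mathrm dx.\tag{19}$$

2\. Let $E_1$ be the closed $L_0$-neighborhood of $E$, where $3L_0<\operatorname{dist}(E,\partial U)$. For $x\in E_1$, let $R_*(x)$ be the supremum of $h$ and of the radii of bad balls centered at $x$. It suffices to bound $\sup_ER_*/h$ for small $F_N$. The theorem then follows from this bound for a slightly larger compact set, together with Lemma C.1.

Suppose that $F_N\to0$ and $R_*(z)/h\to\infty$ along a sequence, with $z\in E$. Note that $\bar R:=\sup_{E_1}R_*\to0$. We use a variant of the doubling argument in [19]. As long as some $x\in E_1$ fulfills $R_*(x)>2R_*(z)$ and $|x-z|^2\le R_*(x)$, we replace $z$ by $x$. This process stops, and it moves $z$ by at most $4\bar R^{1/2}\to0$. At the end,
$$R_*(x)\le\max\{2R_*(z),|x-z|^2\}\qquad\text{for all }x\in E_1.\tag{20}$$

Set $R:=3R_*(z)$. By (20), Lemma C.1 applies with radius $R$ at all centers within distance $\sqrt R/2$ of $z$. Since $\sqrt R/R\to\infty$, the blow-up of Appendix C gives $\sigma_\infty=\kappa\,\mathrm dx$.

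3\. It remains to show that $\kappa=0$. Let $L_1>0$ be small and $R_x:=R+8|x-z|^2$. By (20), Lemma C.1 applies with center $x$ and radius $R_x$ whenever $|x-z|\le L_1$. By (14), (5) and (a), the mean of $|\nabla\varphi|$ over $B(x,R_x)$ is then $O(R_x^{m-1})$.

We insert this into (19) with $L=\lambda R$ and $\lambda\ge2$. On each of these balls, the weight in (19) and the function $x\mapsto R_x$ vary by a bounded factor. Outside $B(z,L_1)$, we use (18). A covering argument yields
$$L^{-d}|\sigma(f)|\lesssim\int_{B(z,2L_1)}\frac{R_x^{m-1}\,\mathrm dx}{(L+|x-z|)^{m+d-1}}+C(L_1)F_N^{1/2}\lesssim\lambda^{1-m}+L_1^{m-1}+C(L_1)F_N^{1/2}.$$
We pass to the limit along the sequence, and then let $L_1\to0$ and $\lambda\to\infty$. This gives $\kappa=0$, which contradicts the existence of a bad ball centered at $z$ with radius in $[R/6,R/3]$. ∎
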